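# Maximal Gaps Between Weisfeiler-Lehman Tests for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for link prediction are commonly compared through Weisfeiler-Lehman (WL) tests. Hu et al. (2022) ordered the two-dimensional tests by their link discriminating power, and later work refined this order. A strict inequality, however, only guarantees two links that one test separates and another does not. In this paper, we determine how large the gaps can be inside a single graph. If local 2-FWL uses at most **two** colors on the unobserved links, it coincides with 2-FWL. With **three** colors the gap can already be maximal: on an explicit infinite family, 2-FWL gives all $n^2$ links different colors in five iterations. The lower gaps are maximal with **one** color, even against the test that bounds node-based subgraph GNNs. Finally, for every $k\ge2$ we construct arbitrarily large graphs on which $k$-FWL gives all unobserved links one color, while a local $(k+1)$-dimensional test separates every two links.

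## 1 Introduction

A link predictor scores the unobserved node pairs of a graph. If it is bounded by a WL test, pairs of the same color get the same score. Hu et al. (2022) compared four two-dimensional tests with 1-WL and obtained

$$\text{1-WL}\sim\text{2-WL}_L\prec\text{2-WL}\prec\text{2-FWL},\qquad \text{2-WL}_L\prec\text{2-FWL}_L\prec\text{2-FWL}.\tag{1}$$

Here $L$ marks a local test, $\sim$ means equal link discriminating power, and $\prec$ means strictly weaker power. Zhang et al. (2023) showed that node-based subgraph GNNs are bounded by the test δ-2-LWL of Morris et al. (2020), which is strictly weaker than local 2-FWL. Zhang et al. (2024) characterized the homomorphism counts available to δ-2-LWL, local 2-FWL and 2-FWL, including at link level.

In this paper, we replace these strict inequalities by extremal statements. For two tests, we ask how few colors the weaker one can use on the unobserved links of a graph, and how many the stronger one can use on the same graph. We answer this exactly for every inequality in (1). The gap between 1-WL and 2-WL disappears, and each remaining gap reaches the maximum of $n^2$ colors. Against 2-FWL, local 2-FWL needs exactly three colors for this to happen. In the other cases one color suffices, and the same is true between any two consecutive dimensions of the folklore hierarchy.

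## 2 Limitations of strict separations for link prediction

Let $G=(V,E,l)$ be a finite simple undirected graph with $n$ nodes and node labels $l$. We write $N(p)$ for the neighborhood of $p$, $N[p]=N(p)\cup\{p\}$, and $\bar G$ for the complement. A *link* is any ordered pair of nodes. A *candidate link* is an ordered pair of distinct nonadjacent nodes.

The relation $\mathscr A\prec\mathscr B$ leaves two questions open. First, its witnesses may lie in different graphs, whereas a predictor usually ranks the candidate links of one graph. Second, it gives no bound on the loss. It allows $\mathscr B$ to split each color of $\mathscr A$ into only a few parts. It also allows the tests to agree whenever $\mathscr B$ separates all links. The usual counterexamples, derived from Cai et al. (1992), cannot rule out the latter possibility, because they have nontrivial automorphisms.

## 3 Weisfeiler-Lehman tests on a single graph

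A $k$-dimensional test, $k\ge2$, colors tuples $s\in V^k$. The initial color is the *atomic type*: the labels, equalities and adjacencies among the entries. Let $s[a\leftarrow u]$ be $s$ with entry $a$ replaced by $u$. In each iteration, the color $c(s)$ is combined injectively with the following data.

- **$k$-FWL:** $\{\!\{(c(s[1\leftarrow u]),\dots,c(s[k\leftarrow u])):u\in V\}\!\}$.
- **$k$-FWL$_L$:** the same multiset, restricted to $u\in N(s_1)\cup\dots\cup N(s_k)$.
- **$k$-WL:** for each $a$, the multiset $\{\!\{c(s[a\leftarrow u]):u\in V\}\!\}$.
- **δ-$k$-LWL:** for each $a$, the multiset $\{\!\{c(s[a\leftarrow u]):u\in N(s_a)\}\!\}$.
- **2-WL$_L$**, for $s=(p,q)$: the multisets $\{\!\{c(u,q):u\in N(q)\}\!\}$ and $\{\!\{c(p,u):u\in N(p)\}\!\}$.

The color of a link $(p,q)$ is $c(p,q,\dots,q)$. For 1-WL, it is the pair of node colors produced by color refinement.

A coloring is *stable* for a test if one iteration splits none of its classes. Every test reaches a stable *limit* coloring. Three standard facts follow by induction on the iterations.

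1. A stable coloring that refines the initial coloring also refines the limit coloring.
2. In every iteration, $k$-FWL refines $k$-FWL$_L$, which refines δ-$k$-LWL.
3. In every iteration, $k$-FWL gives the same partition on $G$ and $\bar G$.

**Definition 3.1 (Color count).** $\kappa_{\mathscr A}(G)$ is the number of limit colors that test $\mathscr A$ uses on the candidate links of $G$.

**Definition 3.2 (Discrete).** A test is *discrete* on $G$ if it gives the $n^2$ links pairwise different colors.

## 4 The size of the gaps between WL tests

We first treat the tests below local 2-FWL, then the gap between local 2-FWL and 2-FWL, and then higher dimensions. Table 1 collects the results.

### 4.1 Local 2-FWL can be discrete where weaker tests use one color

**Proposition 4.1.** *On every graph, 1-WL, 2-WL$_L$ and 2-WL induce the same partition of the candidate links.*

*Proof.* Color each link by its atomic type and the limit 1-WL colors of its ends. A limit node color determines the number of neighbors of each color. In a fixed graph, it therefore also determines the number of non-neighbors of each color. So this link coloring is stable for both two-dimensional tests.

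Conversely, both tests receive the multisets in the 2-WL$_L$ update. By induction, their color of $(p,q)$ after $t$ iterations determines the 1-WL colors of $p$ and $q$ after $t$ iterations. ∎

**Theorem 4.2.** *There are arbitrarily large connected unlabeled graphs on which 1-WL, 2-WL$_L$, 2-WL and δ-2-LWL all have $\kappa=1$, while 2-FWL$_L$ is discrete after five iterations.*

The main content is the statement about δ-2-LWL. This test computes distances and walk counts, and an iteration costs the same order of time as one of local 2-FWL. The proof is in Appendix B.

### 4.2 Three colors are the exact threshold between local 2-FWL and 2-FWL

The next gap cannot occur with one or two colors.

**Theorem 4.3.** *If $\kappa_{\text{2-FWL}_L}(G)\le2$, then 2-FWL$_L$ and 2-FWL induce the same partition of all links of $G$.*

The graph may be labeled or disconnected, and its nodes and edges may carry any number of colors. Appendix A shows that the local color classes then span a matrix algebra. One more color allows the largest possible loss.

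**Theorem 4.4.** *For every sufficiently large $d$, there is a connected unlabeled graph with $n=2^{d-1}(2^d-1)$ nodes, regular of degree $2^d-2$, on which 2-FWL$_L$ has $\kappa=3$ and five link colors in total, while 2-FWL is discrete after five iterations.*

The nodes of this graph are the flags of a symmetric design. Local 2-FWL sees only the parameters of the design, whereas 2-FWL also counts incidences between a block intersection and the blocks through two points. We modify a few columns of a Sylvester Hadamard matrix so that these counts reveal the coordinates of every point. Theorem 4.2 uses the complement of the same graph, and Appendix B proves both theorems.

The gap survives on very sparse graphs and for any fixed aggregation radius, as shown in Appendix C.

**Corollary 4.5.** *Fix an even $\rho\ge2$, and restrict the 2-FWL update of $(p,q)$ to nodes within distance $\rho$ of $p$ or $q$. There are arbitrarily large connected unlabeled graphs of average degree at most $2\rho/(\rho-1)$ on which this test uses $O(\rho^2)$ link colors, while 2-FWL is discrete.*

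### 4.3 Consecutive dimensions have maximal gaps

**Theorem 4.6.** *Let $k\ge2$ and let $\ell>(k+1)(4k+6)$ be prime. There is a connected unlabeled graph with $2(\ell-1)\ell^k$ nodes on which $k$-FWL has $\kappa=1$, while δ-$(k+1)$-LWL, $(k+1)$-FWL$_L$ and $(k+1)$-FWL are discrete.*

Here the nodes carry polynomials of degree less than $k$. Interpolation can satisfy any $k$ constraints, which hides a perturbation of the graph from $k$-FWL. With $k+1$ constraints the zero polynomials become recognizable, and the perturbation then identifies every node. The proof is in Appendix D.

| Weaker test | Stronger test | Threshold |
|---|---|---|
| 1-WL, 2-WL$_L$ | 2-WL | no gap |
| 1-WL, 2-WL$_L$, 2-WL, δ-2-LWL | 2-FWL$_L$, 2-FWL | 1 |
| 2-FWL$_L$ | 2-FWL | 3 |
| $k$-FWL, $k\ge2$ | δ-$(k+1)$-LWL, $(k+1)$-FWL$_L$, $(k+1)$-FWL | 1 |

**Table 1.** The threshold is the least color count $\kappa$ of the weaker test at which the stronger test can split a class of candidate links. Every threshold is attained on arbitrarily large graphs on which the stronger test is discrete.

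## 5 Consequences for GNN models

On the graphs of Theorem 4.2, every model bounded by δ-2-LWL gives all candidate links the same score, whatever its depth, width and weights. Its AUC is therefore $1/2$ for every division of these links into positives and negatives. This covers message passing with a marked source node, as in NBFNet (Zhu et al., 2021), since that update uses one of the two multisets of δ-2-LWL.

On the same graphs, every assignment of scores is a function of the local 2-FWL colors after five iterations. These are worst-case statements and are compatible with the good benchmark results of local models.

## 6 Related Work

The closest results are the hierarchies of Hu et al. (2022) and Zhang et al. (2023; 2024), which determine which tests are stronger and which patterns they count. Lachi et al. (2025) compare further link predictors. Shao et al. (2026) measure the fraction of edges that 1-WL fails to identify in a given graph. Rattan and Seppelt (2023) give graphs with 20 colors under a one-node marking test and 29 or 37 under 2-FWL.

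For 1-WL alone, a maximal gap is classical: distance sequences identify the nodes of almost every regular graph of fixed degree at least three (Bollobás, 1982). For a different weakening of 2-FWL, the Jordan closure, Klin et al. (2019) found stable partitions with five classes that 2-FWL refines.

Fuhlbrück et al. (2021) showed that $k$-FWL cannot recognize arc-transitivity, even for $k=o(\sqrt n)$. Their examples use the construction of Cai et al. and are much smaller than ours. Theorem 4.6 makes the very next dimension discrete.

Our constructions draw on several known ideas. Line graphs of symmetric designs were studied by Hoffman and Ray-Chaudhuri (1965), and symmetric designs without automorphisms by Kantor (1994). Our column modification extends the switching of closed quadruples in Hadamard matrices (Orrick, 2008). Appendix D combines gluing affine spaces along hyperplanes (Wallis, 1971), hiding the right-hand side of a linear system (Cai et al., 1992), and obtaining rigidity from a system with no nonzero solution (Gurevich and Shelah, 1996).

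## 7 Conclusions

We have determined the extremal behavior of the two-dimensional link hierarchy inside one graph. At the first color count where a gap can occur, it can be maximal. The same holds between consecutive folklore dimensions. We do not know the threshold between $k$-FWL$_L$ and $k$-FWL for $k\ge3$, and we do not claim that five iterations are optimal.

## A Proof of Theorem 4.3

Let $c$ be the limit coloring of 2-FWL$_L$. By induction on $t$, the color $c^{(t)}(p,q)$ determines $c^{(t)}(q,p)$. A second induction shows that it determines $c^{(t)}(p,p)$. Indeed, the update of $(p,q)$ supplies $\{\!\{c^{(t-1)}(p,u):u\in N(p)\}\!\}$, and transposition then supplies the update of $(p,p)$. Hence $c(p,q)$ determines $c(p,p)$ and $c(q,q)$.

Identify each color class with its $0/1$ matrix, and let $J$ be the all-ones matrix. Define the following real matrix spaces:

- $W$ is the span of all classes.
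- $W_0$ is the span of the diagonal and edge classes.
- $\mathcal A$ is the algebra generated by $W_0$.
- $W_1=W_0+\mathbb RJ$ is the span of the partition obtained by merging all candidate classes.

Multiplication on either side by a diagonal class preserves $W$, by the first paragraph. Multiplication by an edge class preserves $W$, because the entries of the product are counts supplied by the local update. Since $I\in W$,

$$\mathcal AW\subseteq W,\qquad W\mathcal A\subseteq W,\qquad\mathcal A\subseteq W.\tag{2}$$

The Laplacian of $G$ lies in $W_0$. The orthogonal projection $\Pi$ onto its kernel is a polynomial in it, so $\Pi\in\mathcal A$. We have $\Pi(p,q)=1/|C|$ if $p,q$ lie in the same component $C$, and $\Pi(p,q)=0$ otherwise.

If every component is a clique, $c(p,q)$ determines the atomic type and the label multisets of the components of $p$ and $q$. The classes of $c$ are then automorphism orbits, and the theorem holds. Assume from now on that some component is not a clique.

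We claim that $W=\mathcal A+\mathbb RJ$. With one candidate color, $W=W_1$ and the claim is clear. With two, $W_1$ has codimension one in $W$, so it suffices to rule out $\mathcal A\subseteq W_1$. Suppose that this inclusion holds.

- If $G$ is disconnected, $\Pi$ is positive on one candidate link and zero on another. This contradicts $\Pi\in W_1$.
- If $G$ is connected, then $J=n\Pi\in\mathcal A$, so $W_1=\mathcal A$ is an algebra. The merged partition is therefore stable for 2-FWL. It refines the initial coloring, because $W_1$ contains $I$, the adjacency matrix, and $\Delta J,J\Delta$ for every diagonal label indicator $\Delta$. It is thus stable for the local test too, and must refine $c$. This is impossible, as it is strictly coarser than $c$.

The claim, (2) and $J^2=nJ$ show that $W$ is closed under multiplication. So $c$ is stable for 2-FWL and refines its limit coloring. The reverse refinement always holds. ∎

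## B Proof of Theorems 4.2 and 4.4

### B.1 The design

Let $d$ be large, $X=\mathbb F_2^d$, $m=2^d$ and $\chi_b(x)=(-1)^{b\cdot x}$. Let $w=2^t$ be the power of two with $24d\le w<48d$.

For each *tag* $\tau\in\{1,\dots,2d\}$, put $i(\tau)=\lceil\tau/2\rceil$ and $z_\tau=\lceil w/3\rceil+\tau$. The integers $z_\tau$ are distinct and satisfy $w/3\le z_\tau\le w/2-1$. Choose a set $C_\tau$ of $t$ coordinates other than $i(\tau)$. Cover $\mathbb F_2^{C_\tau}$ by three sets $Z_{\tau,1},Z_{\tau,2},Z_{\tau,3}$, each of size $z_\tau$.

For $s=(\tau,\nu)$, let $g_s:X\to\mathbb F_2$ be the indicator of

$$Y_s=\{x:\ x_{i(\tau)}=1,\ x|_{C_\tau}\in Z_{\tau,\nu}\}.$$

Let $U_s$ be the coordinate subspace on $C_\tau\cup\{i(\tau)\}$, so $|U_s|=2w$. Choose pairwise disjoint cosets $\Phi_s$ of the spaces $U_s$, none containing $0$. They have $S=12dw$ elements in total. A greedy choice works because each $U_s$ has $m/(2w)>S+1$ cosets. Call the elements of these cosets *special* and all other elements *ordinary*. Define

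$$H(x,b)=\begin{cases}(-1)^{g_s(x)}\chi_b(x),&b\in\Phi_s,\\ \chi_b(x),&b\text{ ordinary.}\end{cases}$$

Fix $b_0\in\Phi_s$. The span of $\{\chi_b:b\in\Phi_s\}$ consists of the products of $\chi_{b_0}$ with arbitrary functions of the coordinates in $C_\tau\cup\{i(\tau)\}$. Multiplication by $(-1)^{g_s}$ is an isometry of this span. Hence the columns of $H$ remain orthogonal, and $H^\top H=HH^\top=mI$. Row $0$ and column $0$ consist of ones.

Take two copies of $X\setminus\{0\}$ as *points* and *blocks*, and call $x$ and $b$ *incident* if $H(x,b)=-1$. By orthogonality, every point and every block has $r=m/2$ incidences. Any two points share $\lambda=m/4$ blocks, and any two blocks share $\lambda$ points.

Let $\mathcal I$ be the bipartite incidence graph and $F$ its line graph. The nodes of $F$ are the $n=(m-1)r$ incident pairs, called *flags*. The degree is $2(r-1)=m-2$. The graph $F$ is connected because $\mathcal I$ is, and $\bar F$ is connected because its degree exceeds $n/2$.

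### B.2 The weaker tests stop at five colors

The *type* of two flags $e=(x,b)$ and $f=(y,b')$ is "equal", "adjacent", or otherwise the number

$$j=[y\text{ is incident with }b]+[x\text{ is incident with }b']\in\{0,1,2\}.$$

In the last case, $j$ is the number of common neighbors of $e$ and $f$ in $F$.

A vertex $v$ of $\mathcal I$ has distance $0$, $1$ or $2$ from the nearer end of $f$. The design parameters give the number of flags through $v$ of each type relative to $f$:

| Distance | equal | adjacent | $j=2$ | $j=1$ | $j=0$ |
|---|---|---|---|---|---|
| 0 | 1 | $r-1$ | 0 | 0 | 0 |
| 1 | 0 | 1 | $\lambda-1$ | $r-\lambda$ | 0 |
| 2 | 0 | 0 | 0 | $\lambda$ | $r-\lambda$ |

For the five types of $(e,f)$ in this order, the two ends of $e$ have distances $(0,0)$, $(0,1)$, $(1,1)$, $(1,2)$ and $(2,2)$, up to order. Adding the two corresponding rows and removing $e$ twice shows that the type of $(e,f)$ determines

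$$\{\!\{\operatorname{type}(u,f):u\in N_F(e)\}\!\}.\tag{3}$$

Types are symmetric, so the same holds with $e$ and $f$ exchanged. All edges of $F$ have one type, so these two multisets determine the 2-FWL$_L$ update. The type coloring is therefore stable for this test. All five types occur, and the first iteration separates them. Thus $\kappa_{\text{2-FWL}_L}(F)=3$.

The number of vertices of $\mathcal I$ at each distance from $f$ is independent of $f$. By the table, so is the total number of flags of each type relative to $f$. Subtracting (3) and the contribution of $e$ shows that types are stable for δ-2-LWL on $\bar F$. The candidate links of $\bar F$ all have type "adjacent", so this test has $\kappa=1$. Since $\bar F$ is regular, Proposition 4.1 gives $\kappa=1$ for the other three tests.

### B.3 A count that reveals the tags

Define a $0/1$ matrix $R$ on flags by $R((x,b),(z,\beta))=1$ if $z$ is incident with $b$ and $x$ is incident with $\beta$. Equivalently, the type is "equal", "adjacent" or $2$. For a candidate link $(e,f)$ of $F$, with $e=(x,b)$ and $f=(y,b')$, put

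$$T(e,f)=\sum_{z,\beta\in X}H(z,b)H(z,b')H(z,\beta)H(x,\beta)H(y,\beta).$$

**Lemma B.1.** *If $(e,f)$ has type $j$, then $32R^2(e,f)=m^2+(6j-3)m-T(e,f)$.*

*Proof.* Write $h_b$ for column $b$ of $H$ and $h^x$ for row $x$, and multiply vectors entrywise. The vector $\phi=(1-h_b)(1-h_{b'})/4$ indicates the points on both blocks. The vector $\psi=(1-h^x)(1-h^y)/4$ indicates the blocks through both points. Each has $m/4$ ones, so

$$R^2(e,f)=\tfrac12\phi^\top(J-H)\psi=\tfrac{m^2}{32}-\tfrac12\phi^\top H\psi.$$

Put $v=h_bh_{b'}$. Then $v(0)=1$ and $v(x)+v(y)=2j-2$. Orthogonality gives

$$(1-h_b-h_{b'})^\top H(4\psi)=4m\big(\psi(0)-\psi(b)-\psi(b')\big)=-4mj,$$

$$v^\top H(4\psi)=m\big(v(0)-v(x)-v(y)\big)+T=m(3-2j)+T.$$

The two left-hand sides add up to $16\phi^\top H\psi$. ∎

Call a candidate link of type $j$ *defective* if $T\ne(-1)^jm$. This relation is symmetric. A flag $(x,b)$ *has tag $\tau$* if $b\in\Phi_s$ and $x\in Y_s$ for some $s=(\tau,\nu)$. Otherwise it is *untagged*.

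**Lemma B.2.** *For large $d$, the number of defective links $(e,f)$ starting at $e$ determines whether $e$ is tagged, and if so its tag.*

*Proof.* Let $e=(x,b)$. If $b\in\Phi_s$ with $s=(\tau,\nu)$, put $g=g_s$ and $U=U_s$. If $b$ is ordinary, put $g=0$ and $U=\{0\}$.

Call a block $b'$ *generic* if it is ordinary, lies outside $U\cup\{b\}$, and $b+b'+U$ has no special element. At most $S+2w+1+2wS=O(d^3)$ blocks are not generic.

Let $f=(y,b')$ with $b'$ generic and $y\ne x$. We can expand

$$v=h_bh_{b'}=(-1)^g\chi_{b+b'}=\sum_{\beta\in b+b'+U}\alpha_\beta\chi_\beta.$$

Every character in this sum is an unmodified column of $H$. Therefore

$$T(e,f)=m\sum_\beta\alpha_\beta\chi_\beta(x)\chi_\beta(y)=m\,v(x+y)=m(-1)^{g(x+y)}\chi_{b+b'}(x+y).$$

Since $H(x,b)=H(y,b')=-1$, we also have

$$(-1)^j=v(x)v(y)=(-1)^{g(x)+g(y)}\chi_{b+b'}(x+y).$$

So $(e,f)$ is defective exactly when

$$g(x)+g(y)+g(x+y)=1.\tag{4}$$

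The excluded value $y=x$ does not satisfy (4), because $g(0)=0$.

Let $\theta$ be the fraction of $y\in X$ that satisfy (4). As $b'\notin U$, it has a nonzero coordinate on which $g$ does not depend. Hence exactly a fraction $\theta$ of the flags on $b'$ form a defective link with $e$. The fraction among all flags is thus $\theta+O(d^3/m)$. For large $d$, the error is less than $1/(2w)$.

If $b$ is ordinary, then $\theta=0$. Otherwise $Y_s$ has density $z_\tau/(2w)$, and there are two cases.

- If $x\notin Y_s$, a union bound gives $\theta\le z_\tau/w\le\frac12-\frac1w$.
- If $x\in Y_s$, then $Y_s$ and $x+Y_s$ are disjoint, as they differ in coordinate $i(\tau)$. So $\theta=1-z_\tau/w\ge\frac12+\frac1w$.

The values for different tags are at least $1/w$ apart, which proves the lemma. ∎

**Lemma B.3.** *The tags that occur in $N_F[e]$ determine the point of $e$.*

*Proof.* Let $e=(x,b)$. We show that $x_i=1$ if and only if both tags $2i-1$ and $2i$ occur.

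Suppose that $x_i=1$, and let $\tau$ be either tag. Then $x\in Y_s$ for some $s=(\tau,\nu)$. Adding the $i$th unit vector preserves $\Phi_s$ and reverses the sign of $H(x,\cdot)$ there. So some block of $\Phi_s$ is incident with $x$, and this flag has tag $\tau$.

If $x_i=0$, no flag through $x$ has either tag. The other flags in $N_F[e]$ lie on $b$, and at most one tag occurs on a block. ∎

### B.4 Five iterations suffice

Run 2-FWL$_L$ on $\bar F$. The update of $(e,f)$ uses every $u$ outside $N_F[e]\cap N_F[f]$. The atomic types show whether $u$ lies outside $N_F[e]$, outside $N_F[f]$, or both. After the successive iterations, the color of $(e,f)$ determines the following.

1. **Its type.** For a candidate link of $F$, exactly $j$ nodes are omitted from the update.
2. **Whether it is a defective link of $F$.** The types give $R(e,u)R(u,f)$ for each included $u$, and each omitted $u$ contributes $1$. This yields $R^2(e,f)$, and Lemma B.1 applies.
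3. **The tags of $e$ and $f$.** All defective links at either end appear in the update, so Lemma B.2 applies.
4. **The points of $e$ and $f$.** The update gives the multiset of tags outside $N_F[e]$. Subtract it from the fixed multiset of all tags in $F$ and apply Lemma B.3. Do the same for $f$.
5. **The blocks of $e$ and $f$.** The same subtraction gives the points of the flags in $N_F[e]$. These are exactly the points on the block of $e$, and different blocks have different point sets. The same applies to $f$.

Thus 2-FWL$_L$ is discrete on $\bar F$ after five iterations, which proves Theorem 4.2. By facts 2 and 3 of Section 3, so is 2-FWL on $F$. This proves Theorem 4.4. ∎

## C Proof of Corollary 4.5

Obtain $G$ by replacing each edge of $\mathcal I$ with a path of length $\rho$. Each path has $\rho$ edges and $\rho-1$ new nodes, which gives the bound on the average degree.

**The restricted test.** The *anchors* of a new node are the two ends of its path. A vertex of $\mathcal I$ is its own only anchor. Call $(p,q)$ and $(p',q')$ *similar* if there is a bijection $\pi$ between their anchor sets that

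- preserves distances in $\mathcal I$,
- maps the anchors of $p$ to those of $p'$ and the anchors of $q$ to those of $q'$, and
- preserves the positions of the two nodes relative to their anchors.

Since $\mathcal I$ has diameter three, there are $O(\rho^2)$ similarity classes. Each class determines the distance in $G$.

Fix similar links and an anchor $a$ of $p$. A neighbor of $a$ in $\mathcal I$ that is not an anchor has distance two from all anchors on its own side. On the side of $a$ there is at most one further anchor $a^*$, at distance one or three from this neighbor. The number of such neighbors adjacent to $a^*$ is $\lambda$ minus the number of anchors adjacent to both $a$ and $a^*$. This number is preserved by $\pi$. As $\mathcal I$ is regular, there is a bijection $N_{\mathcal I}(a)\to N_{\mathcal I}(\pi a)$ that agrees with $\pi$ on anchors and preserves the distances to all anchors.

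Extend these bijections along the subdivided edges. Since $\mathcal I$ is bipartite, they combine into a bijection $u\mapsto u'$ between the nodes on paths that meet an anchor of $p$ and those for $p'$. Moreover, $(p,u)$ is similar to $(p',u')$, and $(u,q)$ is similar to $(u',q')$.

The domain contains the ball of radius $\rho$ around $p$, and the same argument applies to $q$. Classes determine membership in both balls, so the class of $(p,q)$ determines the update over their union. Similarity is therefore stable.

**The full test.** The limit coloring of 2-FWL determines distances and degrees, so it recognizes the midpoints of the paths. Its restriction to the midpoints is stable for 2-FWL. Two midpoints have distance $\rho$ exactly when their flags are adjacent in $F$. By Theorem 4.4, the restriction is discrete.

The color of $(p,q)$ therefore determines the distances from $p$ and $q$ to each individual midpoint. A vertex of $\mathcal I$ is determined by its nearest midpoints. Every other node has a unique nearest midpoint, and its distance from it leaves at most two positions. The distance to the midpoint of an adjacent path separates those two. ∎

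## D Proof of Theorem 4.6

### D.1 The graph

Put $M=\ell-1$. Let $\omega$ generate $\mathbb F_\ell^\times$, and let $\mathcal P$ be the space of polynomials over $\mathbb F_\ell$ of degree less than $k$.

For $\eta:\mathbb Z_M^2\to\mathbb F_\ell$, define a bipartite graph $\Gamma_\eta$. Its left nodes $(i,f)$ and right nodes $(j,g)$ each range over $\mathbb Z_M\times\mathcal P$. They are adjacent when

$$f(\omega^j)=\omega^{ij}g(\omega^i)+\eta(i,j).\tag{5}$$

The nodes with a given side and index form a *fiber*. Its *zero node* is the one with polynomial $0$.

Let $\mathcal T$ be the tree formed by three paths of lengths $1$, $2$ and $2M-4$ with a common end. Both sides of its bipartition have $M$ vertices. Index each side by $\mathbb Z_M$, and let $\eta$ be the resulting $0/1$ biadjacency matrix. Each row and column of $\eta$ has at most three ones.

The required graph is $G=\overline{\Gamma_\eta}$. Its two sides are cliques with some edges between them, so it is connected. Its candidate links are the ordered edges of $\Gamma_\eta$.

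### D.2 $k$-FWL uses one color

By fact 3 of Section 3, we may work in $\Gamma_\eta$. Call a tuple of $\Gamma_\eta$ and a tuple of $\Gamma_0$ *matched* if the second arises from the first as follows. We subtract one polynomial $a_i\in\mathcal P$ in each occupied left fiber and one polynomial $b_j\in\mathcal P$ in each occupied right fiber, subject to

$$a_i(\omega^j)-\omega^{ij}b_j(\omega^i)=\eta(i,j)\quad\text{for all occupied }i,j.\tag{6}$$

By (5), matched tuples have the same atomic type.

Let $s,s'$ be matched $k$-tuples. For an unoccupied fiber, condition (6) against the occupied fibers prescribes at most $k$ values of its polynomial, at distinct arguments. Interpolation provides such a polynomial. Making this choice for every unoccupied fiber gives a node bijection $u\mapsto u'$ such that $(s,u)$ and $(s',u')$ are matched. In particular, $s[a\leftarrow u]$ and $s'[a\leftarrow u']$ are matched for every position $a$. By induction, matched $k$-tuples have equal $k$-FWL colors in every iteration.

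Every ordered edge of $\Gamma_\eta$ is matched to a pair of zero nodes on opposite sides of $\Gamma_0$. It remains to show that all such pairs lie in one automorphism orbit. Substitution in (5) verifies the following two automorphisms of $\Gamma_0$.

- The first maps left $(i,f)$ to left $(i+1,f)$, and right $(j,g)$ to right $(j,\omega^{-j}g(z/\omega))$.
- The second maps left $(i,f)$ to right $(-i,\omega^{-i(k-1)}f)$, and right $(j,g)$ to left $(j,z^{k-1}g(1/z))$.

Both preserve the set of zero nodes. The first shifts the left index and fixes the right index. Its conjugate by the second shifts the right index and fixes the left. The second exchanges the sides. Together they act transitively on the pairs in question, so $\kappa_{k\text{-FWL}}(G)=1$.

### D.3 What the next dimension can compute

For a real function $\phi$ on $V^{k+1}$, put

$$(A_a\phi)(s)=\sum_{u\in N_G(s_a)}\phi(s[a\leftarrow u]).$$

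Call a function *definable* if it can be built from the indicators of equality and adjacency by pointwise operations and the operators $A_a$. A relation on at most $k+1$ nodes is definable if its indicator is. By symmetry, it does not matter which coordinates the relation occupies. Stability implies that definable functions are constant on the limit classes of δ-$(k+1)$-LWL.

The operator $\phi\mapsto(A_a1)\phi-A_a\phi$ applies the Laplacian of $G$ in coordinate $a$. Since $G$ is connected, $J$ is a polynomial in this Laplacian. So summing a coordinate over all nodes preserves definability; compare Zhang et al. (2023) for dimension two. This allows counting and existential quantification. By subtraction, we may also sum a coordinate over its neighbors in $\Gamma_\eta$.

It suffices to show that every single node is definable. From now on, adjacency refers to $\Gamma_\eta$.

### D.4 The zero nodes are definable

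Two nodes on the same side and in different fibers have $M\ell^{k-2}$ common neighbors. For every other pair, the number is a multiple of $\ell^{k-1}$. Since $\ell\nmid M$, the relation $D$, "same side and different fibers", is definable. Two nodes lie in the same fiber exactly when they are not $D$-related but are both $D$-related to some node. So "same fiber" and "opposite sides" are definable too.

Let $\psi(x_1,\dots,x_k,y)$ count the common neighbors of its arguments. It is definable: take the indicator that the last coordinate is adjacent to all of $x_1,\dots,x_k$, and sum that coordinate over its neighbors.

Put $h=3(k+1)$. Call $(x_1,\dots,x_k)$ *good* if its entries are pairwise $D$-related and at least $M$ nodes $y$ satisfy $\psi(x_1,\dots,x_k,y)\ge M-h$. This relation is definable.

**Lemma D.1.** *A node is the first entry of a good tuple if and only if it is a zero node.*

*Proof.* A zero node is adjacent to all but at most three zero nodes on the other side. So any $k$ distinct zero nodes on one side form a good tuple, witnessed by the $M$ zero nodes of that side.

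Conversely, take a good tuple on the left. By interpolation, it has exactly one common neighbor $(j,g_j)$ in each right fiber. All witnesses $y$ lie on the left. Two witnesses in the same fiber would have polynomials that agree at $M-2h\ge k$ or more arguments, so they would be equal. Hence each left fiber contains exactly one witness $(i,f_i)$, and $x_1$ is one of them. For each $i$,

$$f_i(\omega^j)=\omega^{ij}g_j(\omega^i)\quad\text{for all but at most }h+3\text{ values of }j.\tag{7}$$

Let $i_0$ be the index of $x_1$, and put $i_a=i_0+ak$ for $0\le a\le k$. These indices are distinct because $M>k^2$. By Lagrange interpolation, there are nonzero $\mu_0,\dots,\mu_k$ such that $\sum_a\mu_a g(\omega^{i_a})=0$ for every $g\in\mathcal P$. Consider

$$Q(z)=\sum_{a=0}^k\mu_a z^{(k-a)k}f_{i_a}(z).$$

Whenever the equation in (7) holds at $j$ for all of $i_0,\dots,i_k$, we have

$$Q(\omega^j)=\omega^{(i_0+k^2)j}\sum_a\mu_a g_j(\omega^{i_a})=0.$$

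Thus $Q$ has at least $M-(k+1)(h+3)\ge k(k+1)$ roots. Its degree is less than $k(k+1)$, so $Q=0$. Its summands occupy disjoint ranges of exponents, and hence $f_{i_0}=0$.

For a good tuple on the right, the same argument gives $g_j(\omega^i)=\omega^{-ij}f_i(\omega^j)$ with at most $h+3$ exceptional $i$ for each $j$. We then use $j_a=j_0+ak$ and $Q(z)=\sum_a\mu_az^{ak}g_{j_a}(z)$, with the $\mu_a$ chosen for the arguments $\omega^{j_a}$. ∎

On the zero nodes, the relation "opposite sides and nonadjacent" is the tree $\mathcal T$. Its center is the only vertex of degree three. Its leaves have different distances from the center, and each remaining vertex is determined by its distances from the leaves. So every zero node, and therefore every fiber, is individually definable.

### D.5 Every node is definable

For $t\in\mathbb F_\ell$, define subsets of left fiber $i$ and right fiber $j$ by

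$$L_{ij}(t)=\{(i,f):f(\omega^j)=t\},\qquad R_{ij}(t)=\{(j,g):\omega^{ij}g(\omega^i)+\eta(i,j)=t\}.$$

Each of these sets is the neighborhood, within its fiber, of any node of the other. So if either has a nonempty definable subset, both are definable. Let $S_{ij}$ be the set of $t$ for which both are definable. The zero nodes show that $0\in S_{ij}$ and $\eta(i,j)\in S_{ij}$.

Take distinct $j_0,\dots,j_k$ and values $t_a\in S_{ij_a}$ for $1\le a\le k$. The intersection $\bigcap_{a=1}^kL_{ij_a}(t_a)$ is a single definable node. It lies in $L_{ij_0}(\sum_a\gamma_at_a)$, where the Lagrange coefficients $\gamma_a$ are nonzero and independent of the $t_a$. Hence

$$S_{ij_0}\supseteq\gamma_1S_{ij_1}+\dots+\gamma_kS_{ij_k}.$$

The Cauchy–Davenport theorem states that $|A+B|\ge\min(\ell,|A|+|B|-1)$ for nonempty $A,B\subseteq\mathbb F_\ell$. Since $k\ge2$, it gives

$$|S_{ij_0}|\ge\min\big(\ell,\ |S_{ij_1}|+|S_{ij_2}|-1\big)\tag{8}$$

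for all distinct $j_0,j_1,j_2$.

The sets $R_{ij}$ give the same inequality for fixed $j$ and distinct $i_0,i_1,i_2$. There the interpolated value is an affine function of the $t_a$, again with nonzero coefficients.

These inequalities force all $S_{ij}$ to have the same size $\sigma$. Some $\eta(i,j)$ is nonzero, so $\sigma\ge2$. Now (8) reads $\sigma\ge\min(\ell,2\sigma-1)$, which forces $\sigma=\ell$.

All sets $L_{ij}(t)$ and $R_{ij}(t)$ are thus definable, and every node is the intersection of $k$ of them. So δ-$(k+1)$-LWL is discrete on $G$. By fact 2 of Section 3, so are $(k+1)$-FWL$_L$ and $(k+1)$-FWL. ∎
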